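# A Short Proof of the Bouezmarni–Rolin Consistency Theorems for the Bernstein Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bernstein estimator of degree $k_n$, built from $n$ i.i.d. observations with a possibly unbounded density $f$ on $[0,1]$, is considered. Assuming that $f$ is continuous on $(0,1)$, $k_n\to\infty$ and $k_n^2\log n/n\to0$, Bouezmarni and Rolin proved that the estimator converges almost surely to $f$, uniformly on compact subsets of $(0,1)$. They also proved that its value at $0$ tends almost surely to infinity if $f(x)\to\infty$ as $x\downarrow0$. We give a short, self-contained proof of both results. The bias is handled with the binomial variance alone. The random error is handled with a two-line estimate for a binomial count, in place of the Dvoretzky–Kiefer–Wolfowitz inequality. The proof needs only $k_n\to\infty$ and $k_n\log n/n\to0$, and it applies to every compact set of continuity points of $f$.

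*Key words and phrases.* Bernstein polynomial, Kantorovich polynomial, strong consistency, unbounded density.
*MSC 2020:* 62G07, 62G20, 41A10.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations with a common density $f$ on $[0,1]$. Write $F$ for their distribution function and $F_n$ for the empirical distribution function of the first $n$ of them. For an integer $k\ge1$, the Bernstein estimator of $f$ is

$$\hat f_k(x)=(k+1)\sum_{i=0}^{k}\omega_{i,k}\,p_{ki}(x),\qquad 0\le x\le1,\tag{1}$$

where

$$\omega_{i,k}=F_n\Big(\frac{i+1}{k+1}\Big)-F_n\Big(\frac{i}{k+1}\Big),\qquad p_{ki}(x)=\binom ki x^i(1-x)^{k-i}.$$

Thus $\omega_{i,k}$ is the fraction of the sample in the cell $A_{ki}=\big(\frac{i}{k+1},\frac{i+1}{k+1}\big]$, and $\hat f_k(x)$ is an average of histogram heights. All that we need about the weights of this average is that they are nonnegative and satisfy

$$\sum_{i=0}^k p_{ki}(x)=1,\qquad \sum_{i=0}^k\Big(\frac ik-x\Big)^2p_{ki}(x)=\frac{x(1-x)}{k}\le\frac1{4k}.\tag{2}$$

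The estimator goes back to Vitale (1975). Its uniform consistency for bounded, regular densities was studied by Tenbusch (1994). Babu, Canty and Chaubey (2002) obtained uniform strong consistency for Lipschitz densities when $k\to\infty$ and $k=o(n/\log n)$. Ouimet (2021) extends their result to the simplex and surveys the literature.

Densities with a pole were treated by Bouezmarni and Rolin (2003, 2007). For $f$ continuous on $(0,1)$, and under the conditions

$$k_n\to\infty,\qquad \frac{k_n^2\log n}{n}\to0,\tag{3}$$

they established uniform strong consistency on compact subsets of $(0,1)$. They also established almost sure divergence at $0$ when $f(x)\to\infty$ as $x\downarrow0$. These are Theorems 2.1 and 2.2 of the 2003 text, to which our comparisons refer. Related results are due to Bouezmarni and Scaillet (2005) on the half-line, and to Bouezmarni, El Ghouch and Taamouti (2013) for copula densities.

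The purpose of this note is to prove these two theorems with less. In Section 2 we derive both from (2), Markov's inequality and the Borel–Cantelli lemma, under the weaker conditions

$$k_n\to\infty,\qquad \frac{k_n\log n}{n}\to0.\tag{4}$$

In Section 3 we observe that the proof also covers data-driven bandwidths that satisfy (4) almost surely.

## 2 Main Results

Bouezmarni and Rolin separate the bias from the random error and use an exponential inequality for each. For the bias, they bound the probability of a distant cell by $1$. This leaves a factor $k+1$, which they absorb with a Cramér–Chernoff bound on each tail of the weights $p_{ki}(x)$. For the random error, they invoke the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of Massart (1990).

We keep their decomposition but need neither inequality, for two reasons.

* Since $F$ is continuous, the largest cell probability tends to zero, even if $f$ has a pole. The factor $k+1$ therefore improves to $o(k)$, and the variance in (2) is enough to absorb it.
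* The random error in a cell need only be small relative to the probability of that cell plus its length. Such a bound is elementary, holds for every density, and is preserved by the averaging in (1). It serves in the interior and at the pole alike.

The techniques themselves are classical. The bias argument is that of Bernstein (1912) for the Weierstrass theorem; for bounded functions, the resulting estimate is stated, for example, in Berdysheva, Dyn, Farkhi and Mokhov (2022, Corollary 5.5). The bound on a cell count is a crude form of the method of Chernoff (1952). Combining concentration on small intervals with the Borel–Cantelli lemma is the approach of Babu, Canty and Chaubey (2002) in the Lipschitz case. Errors measured relative to the mean plus a constant are familiar from Haussler (1992); see Portier (2026) for kernel estimators. What we add is the observation that, with the two points above, these tools suffice for unbounded densities.

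Put

$$w_{i,k}=\mathbb E\,\omega_{i,k}=\int_{A_{ki}}f(t)\,dt,\qquad f_k(x)=\mathbb E\hat f_k(x)=(k+1)\sum_{i=0}^k w_{i,k}\,p_{ki}(x).$$

The function $f_k$ is the polynomial of Kantorovich (1930) associated with $f$; see Lorentz (1986) for its classical convergence theory. Below, a *continuity point* is a point at which $f$, as a function on $[0,1]$, is finite and continuous.

**Proposition 2.1** *Let $f$ be a density on $[0,1]$ and let $I\subset[0,1]$ be a compact set of continuity points of $f$. Then*

$$\sup_{x\in I}|f_k(x)-f(x)|\longrightarrow0\quad\text{as }k\to\infty.$$

**Proof of Proposition 2.1.** Let $M=\max_I f$ and $\tau_k=\max_i w_{i,k}$. Since $F$ is uniformly continuous, $\tau_k\to0$.

Fix $\varepsilon>0$. By compactness of $I$, there is $\delta>0$ such that $|f(t)-f(x)|\le\varepsilon$ whenever $x\in I$, $t\in[0,1]$ and $|t-x|\le2\delta$. Take $x\in I$ and $k\ge1/\delta$.

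The number $(k+1)w_{i,k}$ is the mean of $f$ over $A_{ki}$, and $i/k$ lies in the closure of $A_{ki}$. If $|i/k-x|\le\delta$, the whole cell is within $2\delta$ of $x$, so this mean differs from $f(x)$ by at most $\varepsilon$. Otherwise it differs from $f(x)$ by at most $(k+1)\tau_k+M$. Hence, for every $i$,

$$\big|(k+1)w_{i,k}-f(x)\big|\le\varepsilon+\frac{(k+1)\tau_k+M}{\delta^2}\Big(\frac ik-x\Big)^2.$$

Multiplying by $p_{ki}(x)$, summing and using (2), we obtain

$$\sup_{x\in I}|f_k(x)-f(x)|\le\varepsilon+\frac{(k+1)\tau_k+M}{4k\delta^2}.$$

The last term tends to zero because $\tau_k\to0$, and $\varepsilon$ is arbitrary. ■

We turn to the random error. For the rest of this section, $(k_n)$ is a deterministic sequence of positive integers. The next proposition makes no regularity assumption on $f$.

**Proposition 2.2** *Let $f$ be a density on $[0,1]$, let $k_n\log n/n\to0$ and let $0<\varepsilon\le1$. Almost surely, for all large $n$,*

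$$\big|\hat f_{k_n}(x)-f_{k_n}(x)\big|\le\varepsilon\,\big(f_{k_n}(x)+1\big)\quad\text{for all }x\in[0,1].\tag{5}$$

**Proof of Proposition 2.2.** Fix a cell, and write $\omega=\omega_{i,k}$ and $w=w_{i,k}$. The count $n\omega$ is binomial with parameters $n$ and $w$. For $|\lambda|\le1$, the inequalities $1+u\le e^u$ and $e^\lambda-1\le\lambda+\lambda^2$ give

$$\mathbb E\,e^{\lambda n\omega}=\big(1+w(e^\lambda-1)\big)^n\le e^{nw(\lambda+\lambda^2)}.$$

So the two variables $\exp\{\pm\varepsilon n(\omega-w)-\varepsilon^2nw\}$ have mean at most $1$. Markov's inequality, applied to each at the level $e^{\varepsilon^2n/(k+1)}$, yields

$$\mathbb P\Big(|\omega-w|>\varepsilon\Big(w+\frac1{k+1}\Big)\Big)\le2e^{-\varepsilon^2n/(k+1)}.\tag{6}$$

For $k=k_n$ and $n$ large, there are at most $n$ cells and the right side of (6) is at most $2n^{-3}$. By the Borel–Cantelli lemma, almost surely for all large $n$,

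$$|\omega_{i,k_n}-w_{i,k_n}|\le\varepsilon\Big(w_{i,k_n}+\frac1{k_n+1}\Big),\qquad i=0,\dots,k_n.$$

Multiplying by $(k_n+1)p_{k_ni}(x)$ and summing over $i$ gives (5). ■

Both theorems now follow at once.

**Theorem 2.1** *(Uniform Strong Consistency) Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $[0,1]$, and let $I\subset[0,1]$ be a compact set of continuity points of $f$. Under (4),*

$$\sup_{x\in I}\big|\hat f_{k_n}(x)-f(x)\big|\xrightarrow{a.s.}0\quad\text{as }n\to\infty.$$

*In particular, this holds when $f$ is continuous on $(0,1)$, $I$ is a compact subset of $(0,1)$ and $(k_n)$ satisfies (3).*

**Proof of Theorem 2.1.** Let $M=\max_I f$ and $0<\varepsilon\le1$. By (5), almost surely for all large $n$,

$$\sup_I|\hat f_{k_n}-f|\le\varepsilon(M+1)+(1+\varepsilon)\sup_I|f_{k_n}-f|.$$

The last term tends to zero by Proposition 2.1. Let $\varepsilon$ run through $1,\frac12,\frac13,\dots$ to conclude. ■

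**Theorem 2.2** *Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $[0,1]$, and suppose that $f(x)\to\infty$ as $x\downarrow0$. Under (4), and in particular under (3),*

$$\hat f_{k_n}(0)\xrightarrow{a.s.}+\infty\quad\text{as }n\to\infty.$$

**Proof of Theorem 2.2.** At $x=0$ only the term $i=0$ survives, so

$$f_k(0)=(k+1)\int_0^{1/(k+1)}f(t)\,dt\longrightarrow\infty.$$

By (5) with $\varepsilon=\frac12$, almost surely $\hat f_{k_n}(0)\ge\frac12\big(f_{k_n}(0)-1\big)$ for all large $n$. ■

**Remark 1** Bouezmarni and Rolin describe the hypothesis of Theorem 2.2 by saying that $f$ is unbounded at $0$. Their proof uses it in the sense $f(x)\to\infty$, as we do, and mere unboundedness would not suffice. Indeed, let $f$ be proportional to $1+\sum_{j\ge2}g_j$, where $g_j$ is a triangular bump of height $j$ and area $4^{-j}$ supported in $[2^{-j-1},2^{-j}]$. Then $f$ is continuous on $(0,1)$ and unbounded near $0$, but $F(t)\le Ct$ for some constant $C$. Hence $f_k(0)\le C$, and (5) shows that $\hat f_{k_n}(0)$ is almost surely bounded under (4).

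**Remark 2** The condition $k_n^2/n\to0$ implies $k_n\log n/n\to0$. Theorem 2.1 therefore also contains the weak consistency result of Bouezmarni and Rolin (2003, Proposition 2.2), with almost sure convergence as the conclusion. We do not claim that (4) is optimal.

## 3 Bandwidth Selection

In practice $k$ is chosen from the data, for instance by the cross-validation methods of Bouezmarni and Rolin. One more union bound covers this situation. The idea of working uniformly in the bandwidth is borrowed from the kernel setting; see Einmahl and Mason (2005).

**Proposition 3.1** *With their assumptions on $f$ and $I$ unchanged, Theorems 2.1 and 2.2 remain true for random positive integers $k_n$ that satisfy (4) almost surely.*

**Proof of Proposition 3.1.** Fix $0<\varepsilon\le1$ and let $n\ge2$. There are at most $n^2$ pairs $(k,i)$ with $0\le i\le k$ and $k+1\le\varepsilon^2n/(4\log n)$. For each of them, the right side of (6) is at most $2n^{-4}$. By the Borel–Cantelli lemma, almost surely for all large $n$, inequality (5) holds simultaneously for all degrees $k$ in this range. Almost surely $k_n$ eventually belongs to the range, so the proofs of both theorems apply path by path. ■

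In particular, the conclusions hold for any rule that selects $k$ in a range $a_n\le k\le b_n$, where $a_n\to\infty$ and $b_n\log n/n\to0$. We make no claim about cross-validation over an unrestricted range.
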